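# Superconvergence of Nesterov's Smoothing for Optimal Transport with Rough and Discrete Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large optimal transport problems are usually solved after smoothing, and the smoothing parameter $\lambda$ trades speed against accuracy. An, Lei and Gu minimize the Log-Sum-Exp smoothing of the Kantorovich functional and then evaluate the unsmoothed functional at the minimizer. This gives a certified lower bound on the transport cost. They prove that its error is $O(\lambda\log n)$ and observe that it is more accurate than the Sinkhorn estimate. We show that for the squared Euclidean cost the error has higher order. Up to logarithms, it is $\lambda^2$ for periodic log-Lipschitz densities, $\lambda^{3/2}$ for piecewise smooth densities, and $\lambda^{4/3}$ for bounded densities of bounded variation. More generally, it is $\lambda^{(2s+2)/(s+2)}$ for bounded densities with $L^1$-smoothness $s\in(0,1]$. Every exponent is optimal. The supports may be non-convex, disconnected or fractal, and the transport map may be discontinuous. The bounds extend to approximate minimizers, pixel grids and samples.

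## 1 Introduction

Optimal transport (OT) is a standard way to compare images, shapes and data distributions. The common solvers replace the maximum in the dual problem by a Log-Sum-Exp with parameter $\lambda$ [9, 21]. They slow down as $\lambda$ decreases, so one wants to know how large $\lambda$ may be for a given accuracy.

For continuous marginals, the transport cost of the Sinkhorn plan has an error of order $\lambda$ [19]. An, Lei and Gu [2] proposed a different estimate. They minimize the smoothed Kantorovich functional $E_\lambda$ by FISTA [3] and insert the minimizer into the original functional $E$. They bound the error by $2\lambda\log n$ and conclude that the convergence is at least linear. Their experiments favor this estimate, most clearly for the squared Euclidean cost, but its true order was left open.

The higher-order results we know of require more structure.

- For a fixed finite target the potentials converge superlinearly [1, 10], with constants that depend on the number and separation of the atoms.
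- The debiased entropic cost has error $O(\lambda^2)$ when the Wasserstein geodesic has finite Fisher information [6, 7]. In dimension above one, [6] verifies this through bounds on the third derivatives of the Brenier potential. A recent first-order expansion [5] also assumes a regular map. These results concern a number, and do not supply a feasible dual solution.
- For smooth, strongly convex Brenier potentials, the gradient of the smoothed potential has error $O(\lambda)$ [20, 22]. This corresponds to a dual error of order $\lambda^2$.

Images and shapes have edges and non-convex supports, and their transport maps can jump. To our knowledge, no bound better than first order was known for the estimate of [2] on such data.

**Our Method** We prove a contraction inequality for the dual error. It rests on an integral estimate for the third derivatives of a Brenier potential, in the tradition of Calabi [4] and Kolesnikov [15], which needs no convexity of the marginals. That estimate lets us control the noisy McCann interpolation studied by Mulcahy and Pal [20]. For rough data, mollifying the marginals moves the transport map too far. We instead obtain regular marginals from a partial transport problem whose cost is the pointwise dual error itself.

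The contributions are as follows. (i) We bound the dual error for arbitrary measures and approximate minimizers (Theorem 10). (ii) We determine the optimal exponent for three classes of densities (Theorems 11 and 14). (iii) We derive consequences for discrete problems and for the transport map (Corollaries 12 and 13).

## 2 Optimal Transport Theory

We work on the torus $\mathbb R^d/\mathbb Z^d$ and regard its functions and measures as periodic on $\mathbb R^d$. The symbol $\int$ means integration over one period, and $\int_{\mathbb R^d}$ means integration over the whole space. Pairs of points are taken modulo simultaneous integer translations. Throughout, $c(x,y)=\frac12|x-y|^2$ and $0<\lambda\le\frac12$.

**Problem 1 (Kantorovich Problem).** Given probability measures $\mu,\nu$, find $M_c(\mu,\nu)=\min_P\int c\,dP$, where $P$ ranges over their couplings.

**Problem 2 (Dual Kantorovich).** For bounded periodic Borel $\psi$, let $\psi^c(x)=\sup_y\{\psi(y)-c(x,y)\}$. Minimize
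$$E(\psi)=\int\psi^c\,d\mu-\int\psi\,d\nu .$$
The minimum is $-M_c(\mu,\nu)$, so $-E(\psi)$ is always a lower bound for the cost.

**Definition 3 (smoothed c-transform).** Set
$$\psi^c_\lambda(x)=\lambda\log\int_{\mathbb R^d}e^{(\psi(y)-c(x,y))/\lambda}d\nu(y),\qquad E_\lambda(\psi)=\int\psi^c_\lambda\,d\mu-\int\psi\,d\nu,$$
and $M_\lambda(\mu,\nu)=-\min E_\lambda$. One Sinkhorn step maps $\psi$ to
$$\psi^+(y)=-\lambda\log\int_{\mathbb R^d}e^{-(\psi^c_\lambda(x)+c(x,y))/\lambda}d\mu(x).$$
A minimizer satisfies $\psi^+=\psi$ $\nu$-almost everywhere.

This setting includes bounded Euclidean problems. After scaling, both measures lie in a cube of side $1/4$. On that cube the periodic copies change the smoothed transforms by $O(d\lambda e^{-1/(4\lambda)})=O(d\lambda^2)$, which our bounds absorb. Restricting the supremum in $\psi^c$ to the support of $\nu$ can only reduce the dual error. For $n$ atoms of equal weight we then recover the functionals of [2]. For unequal weights, their variable is $\psi_j+\lambda\log(n\nu_j)$.

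We use two known facts. First, $M_\lambda$ is the entropic transport cost, which is symmetric in its arguments. For bounded densities $\alpha,\beta$ put $\operatorname{Ent}\alpha=\int\alpha\log\alpha$ and
$$b_\lambda(\alpha,\beta)=-\tfrac d2\lambda\log(2\pi\lambda)-\tfrac\lambda2(\operatorname{Ent}\alpha+\operatorname{Ent}\beta).$$
Then $M_\lambda-b_\lambda$ is the infimum, over curves from $\alpha$ to $\beta$, of the Benamou–Brenier action plus $\lambda^2/8$ times the integrated Fisher information [14]. In particular,
$$M_\lambda(\alpha,\beta)\ge M_c(\alpha,\beta)+b_\lambda(\alpha,\beta).\tag{1}$$

Second, let $\alpha=e^{-V}$ and $\beta=e^{-W}$ be positive Lipschitz densities. The optimal map is $T=\nabla\Phi$, where $\Phi-\frac12|x|^2$ is periodic and $G=D^2\Phi$ is positive definite. The Hessian $G$ is Hölder continuous, with bounds depending only on $d$ and the Lipschitz norms of $V,W$. It is smooth if $V,W$ are smooth. This is Caffarelli's theory on the torus [8], and we use it only qualitatively. Define
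$$\mathcal A(\alpha,\beta)=\int\Big(|G^{-1/2}\nabla V|^2+|G^{1/2}\nabla W(T)|^2\Big)d\alpha .$$

## 3 Nesterov's Smoothing of the Kantorovich Functional

**Definition 4 (discretization error).** Let $\mathcal K$ be the set of periodic $f$ such that $f+\frac12|x|^2$ is convex. Put
$$\mathsf d(\mu,\tilde\mu)=\sup_{f\in\mathcal K}\Big|\int f\,d(\mu-\tilde\mu)\Big|.$$

The class $\mathcal K$ is closed under maxima and contains $\psi^c$, $\psi^c_\lambda$ and $-\psi^+$. Its members satisfy $|\partial_if|\le\frac12$.

We fix three pairs of probability measures:

- the input $\mu,\nu$, which is arbitrary;
- densities $\tilde\mu,\tilde\nu$, which the input approximates;
- positive Lipschitz densities $\bar\mu,\bar\nu$, which approximate $\tilde\mu,\tilde\nu$.

Let $\Lambda$ bound all four densities, and set
$$\mathsf d=\mathsf d(\mu,\tilde\mu)+\mathsf d(\nu,\tilde\nu),\qquad \mathsf t=\|\tilde\mu-\bar\mu\|_1+\|\tilde\nu-\bar\nu\|_1 .$$
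The roughness of the last pair is measured by $\mathcal S=S(\bar\mu,\bar\nu)+S(\bar\nu,\bar\mu)$, where
$$S(\bar\mu,\bar\nu)=\sup_\Phi\int\big|(D^2\Phi)^{1/2}(\nabla\log\bar\nu)(\nabla\Phi)\big|^2d\bar\mu .$$
The supremum is over all $C^2$ functions with $D^2\Phi\succ0$ and $\Phi-\frac12|x|^2$ periodic.

The letter $C$ denotes absolute constants. The symbols $\lesssim$ and $\tilde O$ hide a factor $C\big(d\log(e\Lambda/\lambda)\big)^C$. Put $K=(d+1)\log(20/\lambda)$.

Fix $\psi$, and write
$$\varphi=\psi^c_\lambda,\qquad \kappa=\frac{(\psi^+)^c-\varphi}{\lambda},\qquad \Psi=\tfrac12|y|^2-\psi^+ .$$
The function $\Psi/\lambda$ is the logarithm of a Laplace transform. Both $\Psi$ and its Legendre transform $\Psi^*$ are smooth and strictly convex. The pointwise dual error is
$$\Gamma(x,y)=(\psi^+)^c(x)-\psi^+(y)+c(x,y)=\Psi^*(x)+\Psi(y)-x\cdot y\ \ge0 .$$
For any probability measures $\alpha,\beta$, let
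$$\operatorname{Gap}(\alpha,\beta)=\int(\psi^+)^c\,d\alpha-\int\psi^+d\beta+M_c(\alpha,\beta).$$
This is the integral of $\Gamma$ against an optimal coupling of $\alpha,\beta$. Our goal is to bound $\operatorname{Gap}(\mu,\nu)=E(\psi^+)-\min E$.

**Lemma 5.** Replacing $(\mu,\nu)$ by $(\tilde\mu,\tilde\nu)$ changes $M_c$ and $M_\lambda$ by at most $\mathsf d$, and $\operatorname{Gap}$ by at most $2\mathsf d$. For $f,g\in\mathcal K$ and any probability density $\alpha$,
$$\Big|\int\min\big(e^{(f-g)/\lambda},4\big)\,d(\alpha-\mu)\Big|\le\tau:=\frac{8\mathsf d}\lambda+4\|\alpha-\tilde\mu\|_1 .$$

**Lemma 6 (third derivatives).** Let $\alpha,\beta$ be smooth and positive. Let $a_{ijl}$ be the components of $D^3\Phi(x)$ in a basis that is orthonormal for $G(x)$. Then
$$\int|a|^2d\alpha\le Cd^3\mathcal A(\alpha,\beta).$$

**Lemma 7 (a nearly Gaussian symmetric coupling).** Let $\alpha,\beta$ be smooth and positive, and put $\delta=\lambda(1+\mathcal A(\alpha,\beta))$. There are an exchangeable random pair $(x,x')$ with marginals $\alpha$ and density $m$ with respect to $\alpha\otimes\alpha$, a symmetric event $\mathcal E$ determined by the pair, and a standard Gaussian vector $Z$ independent of $x$, with the following properties. Set
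$$\Xi=\lambda^{-1/2}G(x)^{1/2}(x'-x),\qquad N=\log m+\frac{(x'-x)\cdot(Tx'-Tx)}{2\lambda}.$$
Then

(a) $\mathbb P(\mathcal E^c)+\mathbb E\min(1,|\Xi-Z|^2)\lesssim\delta$;

(b) $\mathbb E[1_{\mathcal E}N]\le b_\lambda(\alpha,\beta)/\lambda+\tilde O(\delta)$;

(c) $\mathbb E[1_{\mathcal E}(-N-K)_+]\le\lambda$.

The next lemma compares the exact and smoothed c-transforms. The coefficient of $\operatorname{Gap}$ is less than one, which will allow that term to be absorbed.

**Lemma 8 (contraction).** For all positive Lipschitz probability densities $\alpha,\beta$,
$$\lambda\int\kappa\,d\mu\le b_\lambda(\alpha,\beta)+\Big(1-\frac1{CK}\Big)\operatorname{Gap}(\alpha,\beta)+\tilde O\Big(\mathsf d+\lambda\|\alpha-\tilde\mu\|_1+\lambda^2\big(1+\mathcal A(\alpha,\beta)\big)\Big).$$

**Lemma 9 (adapted marginals).** For every $A\ge1$ there are $\sigma\in(0,1]$ and positive Lipschitz probability densities $\alpha,\beta$ such that $\sigma\alpha\le\bar\mu$, $\sigma\beta\le\bar\nu$, and
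$$\sigma\operatorname{Gap}(\alpha,\beta)+A\lambda(1-\sigma)\le\operatorname{Gap}(\tilde\mu,\tilde\nu)+3A\lambda\mathsf t,\tag{2}$$
$$\sigma\mathcal A(\alpha,\beta)\le4\mathcal S+\frac{8d(1-\sigma)}{A\lambda}.\tag{3}$$

These two lemmas give the main estimate.

**Theorem 10.** If $E_\lambda(\psi)\le\min E_\lambda+\eta$, then
$$0\le E(\psi^+)-\min E\ \lesssim\ \eta+\mathsf d+\lambda\mathsf t+\lambda^2(1+\mathcal S).$$

The algorithm sees only $\mu,\nu$, so the other two pairs may be chosen freely in the analysis. Call a density *piecewise regular* if it is a finite sum of terms $f\prod_j1_{\{h_j>0\}}$. Here each product is finite, $f$ is positive and Lipschitz on the torus, and each $h_j$ is $C^2$ with $\nabla h_j\neq0$ on $\{h_j=0\}$. Uniform measures on smooth domains and polyhedra are examples, whether or not the sets are convex or connected.

**Theorem 11.** Suppose that $E_\lambda(\psi)\le\min E_\lambda+\eta$ and that $\tilde\mu,\tilde\nu$ both satisfy one row of the table. Then
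$$E(\psi^+)-\min E\ \lesssim\ \eta+\mathsf d+B\lambda^\gamma .$$

| | Assumption on each density $f$ | $\gamma$ | $B$ | $\Lambda$ |
|---|---|---|---|---|
| (A) | $\log f$ is $L$-Lipschitz | $2$ | $(1+L)^3$ | $(1+L)^d$ |
| (B) | piecewise regular | $3/2$ | $C_*$ | $C_*$ |
| (C) | $f\le L$ and $\lVert f(\cdot+z)-f\rVert_1\le L\lvert z\rvert^s$ for all $z$, with $0<s\le1$ | $\frac{2s+2}{s+2}$ | $L$ | $L$ |

Here $C_*$ depends only on the two densities.

When the input consists of the densities themselves and $\psi$ is the exact minimizer, $\eta=\mathsf d=0$. Row (C) with $s=1$ gives $\lambda^{4/3}$ for uniform measures on arbitrary sets of finite perimeter. Smaller $s$ covers Hölder densities and sets with fractal boundaries. In rows (A) and (C) the dependence on the dimension is polynomial.

**Corollary 12 (discrete problems).** Fix $d$ and densities as in Theorem 11, with $s=1$ in rows (A) and (B).

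1. If $\mu,\nu$ put the mass of each cell of a grid of mesh $h$ at its center, then $\mathsf d=O(h^{1+s})$.
2. If they are empirical measures of $n$ independent samples and $d\ge5$, then $\mathbb E\,\mathsf d=O(n^{-2/d})$.
3. Suppose they have $n$ atoms each and $\mathsf d\le\varepsilon\le1/4$. FISTA with $\lambda=\varepsilon^{1/\gamma}$, followed by one Sinkhorn step, gives a feasible dual solution with error $\tilde O(\varepsilon)$. Given the kernel matrix, it uses $O(n^{5/2}\varepsilon^{-(1+1/\gamma)/2})$ operations.

Thus piecewise regular images have dual error $\tilde O(h^2+\lambda^{3/2})$. Down to the discretization error, the factor $\varepsilon^{-1}$ in [2] becomes $\varepsilon^{-3/4}$, $\varepsilon^{-5/6}$ or, for bounded variation, $\varepsilon^{-7/8}$. This improves the analysis of that algorithm. We do not claim that it has the best running time among all OT solvers.

**Corollary 13 (maps).** In Theorem 11, suppose $\mu=\tilde\mu$, $\nu=\tilde\nu$ and $\eta=0$. Then the entropic map $\nabla\Psi$ is within $\tilde O(\sqrt{\Lambda B}\,\lambda^{\gamma/2})$ in $L^1(\nu)$ of the optimal map from $\nu$ to $\mu$.

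## 4 Examples

We test the exponents on three families, each depending only on the first coordinate.

**Smooth densities** Let $\nu=1+\frac12\cos2\pi y_1$ and $\mu=\nu*\mathcal N(0,\lambda I)$.

**One edge** Let $\mu$ be uniform. Let $\nu$ equal $2/3$ for $0\le y_1<\frac12$ and $4/3$ for $\frac12\le y_1<1$.

**Many faint edges** Let $\mu$ be uniform and $r=\lambda^{1/(s+2)}$. Place $\lfloor1/(2r)\rfloor$ consecutive slabs of width $r$ in $\{0\le y_1\le\frac12\}$. Let $\nu$ equal $r^s$ on the first half of each slab and $2r^s$ on the second half. Elsewhere let it be the constant that gives total mass one.

These families satisfy (A), (B) and (C) respectively, with constants independent of $\lambda$.

**Theorem 14.** There is $c_0>0$ such that, for all small $\lambda$, the minimizer of $E_\lambda$ in each example satisfies $E(\psi^+)-\min E\ge c_0\lambda^\gamma$, with the corresponding $\gamma$ from Theorem 11. In the last two examples this holds for every $\psi$.

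So in rows (B) and (C), stopping early or using another optimizer before the final Sinkhorn step cannot improve the exponent.

## 5 Conclusion

For the squared Euclidean cost, evaluating the exact Kantorovich functional at the smoothed potential gives a lower bound with superlinear accuracy. Any positive order of $L^1$-smoothness of bounded densities suffices, and we have found the sharp exponents for three natural classes. We have not determined whether the logarithmic factors are needed. The proof uses the quadratic cost and does not cover the spherical distance also tested in [2].

## A The Proofs

We first record three elementary bounds. Summing one coordinate at a time gives
$$\sum_{k\in\mathbb Z^d}e^{-|z+k|^2/(2\lambda)}\le3^d\max_k e^{-|z+k|^2/(2\lambda)}.\tag{4}$$

By Fubini, $\int e^{(\psi-\psi^+)/\lambda}d\nu=1$. Jensen's inequality and (4) therefore give
$$\int\varphi\,d\mu-\int\psi^+d\nu\le E_\lambda(\psi),\qquad \kappa\ge-d\log3.\tag{5}$$

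Let $p(x,y)=e^{(\psi^+(y)-\varphi(x)-c(x,y))/\lambda}$. Then $\int_{\mathbb R^d}p(x,y)\,d\mu(x)=1$ for every $y$, and $e^{\kappa(x)}=\max_yp(x,y)$. Divide the torus into $\lceil1/\lambda\rceil^d$ equal cubes. A maximizing $y$ has $|x-y|_\infty\le\frac12$, so $\log p(\cdot,y)$ varies by at most $2d$ on the cube $Q$ containing $x$. Hence $\mu(Q)e^{\kappa(x)-2d}\le1$. Summing over the cubes,
$$\int e^\kappa d\mu\le\lambda e^K,\qquad\text{so}\qquad\int\kappa\,d\mu\le K,\quad\int(\kappa-K)_+d\mu\le\lambda.\tag{6}$$

### Proof of Lemma 5

The transforms $\psi^c$ and $\psi^c_\lambda$ lie in $\mathcal K$ and do not depend on $\mu$. Changing the first marginal therefore changes $M_c$ and $M_\lambda$ by at most $\mathsf d(\mu,\tilde\mu)$. Symmetry handles the second marginal. The claim for $\operatorname{Gap}$ follows because $(\psi^+)^c,-\psi^+\in\mathcal K$.

If $\vartheta$ is convex with slopes in $[0,1]$, then $g+\lambda\vartheta((f-g)/\lambda)$ is a supremum of convex combinations of $f,g$ plus constants. It thus lies in $\mathcal K$. Both $\vartheta_1(u)=(u-\log4)_+$ and $\vartheta_2(u)=\vartheta_1(u)+\frac14\min(e^u,4)$ are of this kind. Taking their difference, passing from $\mu$ to $\tilde\mu$ costs at most $8\mathsf d/\lambda$. Passing from $\tilde\mu$ to $\alpha$ costs at most $4\|\alpha-\tilde\mu\|_1$. ∎

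### Proof of Lemma 6

Fix $1\le k<d$. Let $B$ be the inverse of the upper left $k\times k$ block of $G$, padded with zeros. Then $\partial_lB=-B(\partial_lG)B$. Write $G^{pq}$ for the entries of $G^{-1}$, and sum over repeated indices. Integrating $\alpha B^{ij}G^{pq}\Phi_{ijpq}$ by parts in two ways gives
$$\int\Phi_{jpq}\,\partial_i(\alpha B^{ij}G^{pq})\,dx=\int\Phi_{ijq}\,\partial_p(\alpha B^{ij}G^{pq})\,dx .$$

Both integrands are full tensor contractions. At each point we may therefore evaluate them in the basis obtained from the coordinate basis by Gram–Schmidt for $G(x)$. In that basis $G=I$, and $B$ is the projection onto the first $k$ coordinates.

Let $v,w$ be the components of the differentials of $V$ and $W\circ T$, so that $\mathcal A=\int(|v|^2+|w|^2)d\alpha$. Differentiating $\log\det G=W\circ T-V$ gives
$$t_j:=\sum_ia_{iij}=w_j-v_j .$$
Put $b_j=\sum_{i\le k}a_{iij}$. After division by $-\alpha$, the two integrands are
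$$\sum_{j\le k}t_j(v_j+b_j)+\sum_{j\le k}\sum_{p,q}a_{jpq}^2\qquad\text{and}\qquad\sum_jb_j(v_j+t_j)+\sum_{i,j\le k}\sum_qa_{ijq}^2 .$$
With $N_k=\sum_{i\le k<j}\sum_qa_{ijq}^2$, we obtain
$$\int N_k\,d\alpha=\int\sum_{i\le k<j}\big(a_{iij}w_j-a_{ijj}v_i\big)\,d\alpha .$$
Cauchy–Schwarz gives $\int N_k\,d\alpha\le d\mathcal A$.

Every component of $a$ whose indices are not all equal occurs, up to a permutation, in some $N_k$. These components contribute at most $Cd^2\mathcal A$. The others satisfy $a_{iii}=w_i-v_i-\sum_{j\ne i}a_{ijj}$ and contribute at most $Cd^3\mathcal A$. ∎

### Proof of Lemma 7

The diffusion below is the noisy McCann interpolation of [20], written in source coordinates. Gaussian approximations of entropic plans for regular maps appear in [18, 20]. Here every estimate must depend only on $\mathcal A$.

**Step 1: the diffusion.** Let $T_t=(1-t)\mathrm{id}+tT$, $M_t=DT_t$ and $\rho_t=(T_t)_\#\alpha$. Define
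$$L_tf=\alpha^{-1}\operatorname{div}(\alpha M_t^{-2}\nabla f),$$
and let $\xi_0\sim\alpha$ and
$$d\xi_t=\tfrac\lambda2(L_t\,\mathrm{id})(\xi_t)\,dt+\sqrt\lambda\,M_t(\xi_t)^{-1}dB_t,\qquad0\le t\le1,$$
where $B_t$ is a Brownian motion. Each $L_t$ is symmetric in $L^2(\alpha)$. Hence $\xi_t\sim\alpha$ for all $t$, and the reversed process has generator $\frac\lambda2L_{1-t}$.

Use an eigenbasis of $G(x)$, with eigenvalues $g_i$, and normalize $a,v$ as in Lemma 6. Put
$$s_i=\frac{tg_i}{1-t+tg_i}\in[0,1],\qquad\theta_i=\frac{g_i}{(1-t+tg_i)^2},\qquad\text{so that}\quad\int_0^1\theta_i\,dt=1 .$$
Direct differentiation gives
$$\begin{aligned}(\partial_j\log\rho_t)\circ T_t&=-\sqrt{\theta_j}\,\Big(v_j+\sum_is_ia_{iij}\Big),\\(G^{1/2}L_t\,\mathrm{id})_j&=-\theta_jv_j-\sum_i(s_i\theta_j+\theta_is_j)a_{iij},\\(G^{-1/2}L_tT)_j&=(G^{1/2}L_t\,\mathrm{id})_j+\sum_i\theta_ia_{iij}.\end{aligned}\tag{7}$$
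Write $\Theta_t=\sum_i\theta_i=\|G^{1/2}M_t^{-1}\|_F^2$ and $H=|a|^2+|v|^2$. Lemma 6 gives $\lambda\int H\,d\alpha\lesssim\delta$.

**Step 2: entropy.** The process $T_t(\xi_t)$ has noise $\sqrt\lambda\,dB_t$ and drift $\mathbf v_t+\frac\lambda2\nabla\log\rho_t$, where $\mathbf v_t$ is the velocity of the geodesic $\rho_t$. By Girsanov's theorem, its relative entropy with respect to $\xi_0+\sqrt\lambda B$ is
$$\frac{M_c(\alpha,\beta)}\lambda+\frac{\operatorname{Ent}\beta-\operatorname{Ent}\alpha}2+\frac\lambda8\int_0^1\!\!\int|\nabla\log\rho_t|^2d\rho_t\,dt .$$
The last term is $\tilde O(\delta)$ by (7).

Let $q$ be the density of $(\xi_0,\xi_1)$ with respect to $\alpha\otimes\alpha$. Let
$$D(x',x)=\Phi(x')-\Phi(x)-Tx\cdot(x'-x)\ge0,\qquad N_q=\log q+D(\xi_0,\xi_1)/\lambda .$$
The difference $c(x',Tx)-D(x',x)$ is a periodic function of $x'$ plus a periodic function of $x$. Hence $\mathbb Ec(\xi_0,T\xi_1)=M_c(\alpha,\beta)+\mathbb ED(\xi_0,\xi_1)$. The relative entropy of the endpoints is
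$$\mathbb E\log q+\operatorname{Ent}\beta+\tfrac d2\log(2\pi\lambda)+\mathbb Ec(\xi_0,T\xi_1)/\lambda,$$
and it is at most that of the paths. This proves the first inequality below. The second follows from (4) and $D\ge0$:
$$\mathbb EN_q\le b_\lambda(\alpha,\beta)/\lambda+\tilde O(\delta),\qquad\mathbb Ee^{-N_q}\le3^d.\tag{8}$$

**Step 3: the Hessian changes little.** Put $G_0=G(\xi_0)$ and $\Delta_t=G_0^{-1/2}G(\xi_t)G_0^{-1/2}-I$. Let $f(x)\in L^2(\mathbb R^d)$ be the square root of the density of $\mathcal N(0,G(x))$. Then
$$\|\partial_jf\|^2=\tfrac18\|G^{-1/2}(\partial_jG)G^{-1/2}\|_F^2 .$$
Let $\mathcal M$ and $\bar{\mathcal M}$ be the martingale parts of $f(\xi_t)$ and $f(\xi_{1-t})$. Each has expected quadratic variation $\frac\lambda8\int|a|^2d\alpha$. Subtracting the two Itô formulas cancels the drifts, as in [17]:
$$2\big(f(\xi_t)-f(\xi_0)\big)=\mathcal M_t-(\bar{\mathcal M}_1-\bar{\mathcal M}_{1-t}).$$
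If $r_i$ are the eigenvalues of $I+\Delta_t$, then $\langle f(\xi_t),f(\xi_0)\rangle=\prod_i\big(2\sqrt{r_i}/(1+r_i)\big)^{1/2}$. Thus $\min(1,\|\Delta_t\|^2)\le C\|f(\xi_t)-f(\xi_0)\|^2$. Doob's inequality yields
$$\mathbb E\sup_t\min(1,\|\Delta_t\|^2)\lesssim\delta.\tag{9}$$

**Step 4: Gaussian approximation.** Set $\Sigma_t=G_0^{1/2}M_t(\xi_0)^{-1}$ and
$$X_t=\lambda^{-1/2}G_0^{1/2}(\xi_t-\xi_0),\quad Y_t=\lambda^{-1/2}G_0^{-1/2}(T\xi_t-T\xi_0),\quad Z_t=\int_0^t\Sigma_u\,dB_u .$$
Since $\int_0^1\Sigma_t^2dt=I$, the vector $Z_1$ is standard Gaussian and independent of $\xi_0$.

With $S_t=tG_0M_t(\xi_0)^{-1}$, which has norm at most one, we have
$$G_0^{1/2}M_t(\xi_t)^{-1}=(I+S_t\Delta_t)^{-1}\Sigma_t .$$
This is the diffusion coefficient of $X$. That of $Y$ has an additional left factor $I+\Delta_t$.

Stop when $\|\Delta_t\|$ reaches $\frac12$. Until then, both coefficients differ from $\Sigma_t$ by at most $C\|\Delta_t\|\|\Sigma_t\|_F$ in Frobenius norm. Also $\Theta_t(\xi_t)\le6\Theta_t(\xi_0)$, whose time integral is $6d$. By (7), both drifts are $\lesssim\sqrt\lambda\,(\Theta_tH^{1/2})(\xi_t)$. By Cauchy–Schwarz in time, their total variations have second moment
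$$\lesssim\lambda\,\mathbb E\int_0^1(\Theta_tH)(\xi_t)\,dt\lesssim\delta .$$
Together with (9), this shows that the stopped processes $X'=X-Z$ and $Y'=Y-Z$ each satisfy
$$\mathbb E\big[\text{quadratic variation}+(\text{total variation of the drift})^2\big]\lesssim\delta.\tag{10}$$
In particular, their suprema have second moment $\lesssim\delta$.

Stop also when $|X'|+|Y'|$ reaches $1$ or $|Z|$ reaches $K$. The latter has probability at most $4de^{-K^2/(2d)}\lesssim\lambda$. So the probability of stopping before time $1$ is $\lesssim\delta$, and
$$\mathbb E\min(1,|X_1-Z_1|^2)\lesssim\delta.\tag{11}$$

Next let $\chi=\big(D(\xi_0,\xi_1)-D(\xi_1,\xi_0)\big)/(2\lambda)$. We have $D(\xi_1,\xi_0)=\lambda\int Y\circ dX$ and $D(\xi_0,\xi_1)=\lambda\int X\circ dY$ as Stratonovich integrals. Their Itô corrections agree, so
$$-2\chi=\int_0^1(Y'-X')\cdot dZ+Y\cdot dX'-X\cdot dY' .$$
Before stopping, $|X|,|Y|\le K+1$. By (10), the stopped integral has second moment $\lesssim\delta$. Therefore
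$$\mathbb E\min(1,\chi^2)\lesssim\delta.\tag{12}$$

**Step 5: symmetrization.** Let $(x,x')$ be $(\xi_0,\xi_1)$ in a uniformly random order. Then $m$ is the symmetrization of $q$. Let $\mathcal E=\{|\chi|\le1\}$. The proof of (11) also applies to the reversed process. Take for $Z$ the Gaussian vector of the process that starts at $x$. Now (a) follows from (11) and (12).

Write $q=m(1+z)$. The functions $z$ and $\chi$ are antisymmetric, $N$ and $1_{\mathcal E}$ are symmetric, and $N_q=N+\chi+\log(1+z)$. The even part of $(1+z)\log(1+z)$ is at least $z^2/2$. Consequently
$$\mathbb E_q[1_{\mathcal E}N_q]\ge\mathbb E_m\big[1_{\mathcal E}(N+z\chi+z^2/2)\big]\ge\mathbb E_m[1_{\mathcal E}N]-\tfrac12\mathbb E_m[1_{\mathcal E}\chi^2].$$
The second inequality in (8) gives $\mathbb E_q[1_{\mathcal E^c}N_q]\ge-K\,\mathbb P(\mathcal E^c)-\lambda$. With the first inequality in (8), and (12), this proves (b).

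On $\mathcal E$ we have $N\ge\log m+D/\lambda-1$. Hence $\mathbb E_m[1_{\mathcal E}e^{-N}]\le e\,3^d\le\lambda e^K$, which proves (c). ∎

### Proof of Lemma 8

It suffices to treat smooth $\alpha,\beta$. Under mollification the Brenier potentials converge in $C^2$, and $\nabla V,\nabla W$ converge boundedly almost everywhere. All terms in the statement therefore converge. Take $\tau$ from Lemma 5, and the random variables and $\delta$ from Lemma 7.

**Step 1: truncation.** Let $F(x)=\int_{\mathbb R^d}p(x,y)\,d\beta(y)$. Then $\int F\,d\mu=1$ and $\varphi+\lambda\log F\in\mathcal K$. Define
$$\hat\varphi=\max\big\{\varphi,\ \varphi+\lambda\log(F/2),\ (\psi^+)^c-K\lambda\big\}\in\mathcal K .$$
Let $\hat p,\hat F,\hat\kappa$ be obtained from $p,F,\kappa$ by replacing $\varphi$ with $\hat\varphi$, keeping $\psi^+$ fixed. Then $\hat p\le p$ and $\hat F\le\min(F,2)$. By (4) and (5), $|\hat\kappa|\le K$.

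Put $\omega=1-\int\hat F\,d\mu\ge0$. We have
$$\kappa-\hat\kappa\le\log_+(F/2)+(\kappa-K)_+\le\tfrac12(F-\hat F)+(\kappa-K)_+ .$$
The function $\lambda\hat\kappa$ is a difference of two members of $\mathcal K$, so $|\int\hat\kappa\,d(\alpha-\mu)|\le K\tau$. Using (6) and Lemma 5,
$$\int\hat\kappa\,d\alpha\ge\int\kappa\,d\mu-\frac\omega2-\lambda-K\tau,\qquad\Big|\int\hat F\,d\alpha-(1-\omega)\Big|\le\tau.\tag{13}$$

**Step 2: an entropy identity.** Let $U(x)=\Gamma(x,Tx)$, so that $\operatorname{Gap}(\alpha,\beta)=\int U\,d\alpha$. Define $R=\hat p(x',Tx)/m(x,x')$, and let $R'$ be the same expression with $x,x'$ exchanged. Since $\log\hat p=\hat\kappa-\Gamma/\lambda$,
$$-\log R-\log R'=2N+\frac{U(x)+U(x')}\lambda-\hat\kappa(x)-\hat\kappa(x').\tag{14}$$
Write $\mathbb E_x$ for conditional expectation given $x$, and put
$$k(x)=\Big(\int_{\mathbb R^d}\hat p(x',Tx)\,d\alpha(x')-\mathbb E_x[1_{\mathcal E}R]\Big)+\mathbb E_x\big[1_{\mathcal E}(R-1-\log R)\big].$$
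Both terms are nonnegative. By (14) and exchangeability,
$$\int k\,d\alpha+\frac{\mathbb E[1_{\mathcal E^c}U(x)]}\lambda=\frac{\operatorname{Gap}(\alpha,\beta)}\lambda+\int\hat F\,d\alpha-\mathbb P(\mathcal E)+\mathbb E\big[1_{\mathcal E}(N-\hat\kappa(x))\big].$$
Let $\mathcal R$ be the left side plus $\omega/2$. Lemma 7(a,b) and (13) give
$$\mathcal R\le\frac{\operatorname{Gap}(\alpha,\beta)+b_\lambda(\alpha,\beta)}\lambda-\int\kappa\,d\mu+\tilde O(\delta+\tau).\tag{15}$$
It remains to bound $\operatorname{Gap}(\alpha,\beta)$ in terms of $\mathcal R$.

**Step 3: small values of $U$.** Let $f(u)=\min(e^u,2)-1$. This function is $2$-Lipschitz and bounded by $1$ in absolute value. For a standard Gaussian scalar $\zeta$, we have $\mathbb Ef(r\zeta)=r^2/2+o(r^2)$. Fix an absolute $r_0\in(0,1]$ such that $\mathbb Ef(r\zeta)\ge r^2/3$ for $0\le r\le r_0$.

The concave function $h\mapsto x\cdot h-\Psi(Tx+h)+\Psi(Tx)$ vanishes at $0$ and has maximum $U(x)$. Let $h(x)$ be its maximizer, shortened if necessary until
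$$r(x):=\lambda^{-1/2}|G(x)^{-1/2}h(x)|\le r_0 .$$
Let $J(x)\ge0$ be the value at $h(x)$. Either $J=U$ or $r=r_0$, so
$$\min(1,U/\lambda)\le C\big(1-e^{-J/\lambda}+r^2/4\big).\tag{16}$$

Put $u=h(x)\cdot(x'-x)/\lambda$. It equals $r(x)\,e\cdot\Xi$ for a unit vector $e=e(x)$. Let $\delta_x=\mathbb E_x[1_{\mathcal E^c}+\min(1,|\Xi-Z|^2)]$. Comparing $\Xi$ with $Z$ gives
$$\mathbb E_x[1_{\mathcal E}f(u)]\ge r^2/3-2r\sqrt{\delta_x}-3\delta_x,\qquad\mathbb E_xf(u)^2\le C(r^2+\delta_x).$$
We also have $(\sqrt R-1)^2\le R-1-\log R$ and $|R-1|\le(\sqrt R-1)^2+2|\sqrt R-1|$. It follows that
$$\begin{aligned}\int_{\mathbb R^d}f(u)\,\hat p(x',Tx)\,d\alpha(x')&\ge\mathbb E_x[1_{\mathcal E}f(u)]-k-2\sqrt{k\,\mathbb E_xf(u)^2}\\&\ge r^2/4-C(k+\delta_x).\end{aligned}\tag{17}$$

Now define
$$F_h(x')=\int_{\mathbb R^d}e^up(x',Tx)\,d\alpha(x)=\int_{\mathbb R^d}p\big(x',Tx+h(x)\big)e^{-J(x)/\lambda}d\alpha(x).$$
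The second formula shows that $\varphi+\lambda\log F_h\in\mathcal K$ and $\int F_h\,d\mu=\int e^{-J/\lambda}d\alpha$. Since $\hat p\le p$ and $\hat F\le2$, the first shows that
$$\min(F_h(x'),4)\ge\int_{\mathbb R^d}\big(1+f(u)\big)\hat p(x',Tx)\,d\alpha(x).$$
Lemma 5, (13) and (17) now give
$$\int e^{-J/\lambda}d\alpha\ge\int\min(F_h,4)\,d\alpha-\tau\ge1-\omega-2\tau+\int\big(r^2/4-C(k+\delta_x)\big)d\alpha .$$
By (16) and Lemma 7(a),
$$\int\min(1,U/\lambda)\,d\alpha\le C\mathcal R+\tilde O(\delta+\tau).\tag{18}$$

**Step 4: large values of $U$.** In (14), use $U(x')\ge0$, $\hat\kappa\le K$ and $-\log R\le1+(R-1-\log R)$, and likewise for $R'$. Lemma 7(c) gives
$$\mathbb E\big[1_{\mathcal E}\big(U(x)/\lambda-4K-2\big)_+\big]\le2\lambda+2\int k\,d\alpha .$$
Add $4K+2$ times (18), and the term $\mathbb E[1_{\mathcal E^c}U(x)]/\lambda\le\mathcal R$. We obtain
$$\operatorname{Gap}(\alpha,\beta)/\lambda\le CK\mathcal R+\tilde O(\delta+\tau).$$
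Divide by $CK$ and combine with (15). ∎

### Proof of Lemma 9

We use the dual of a transport problem with penalized loss of mass, of the type studied in [12, 16]. Let $\vartheta(u)=u$ for $u\le0$ and $\vartheta(u)=1-e^{-u}$ for $u>0$. Maximize
$$\int\vartheta(u)\,d\bar\mu+\int\vartheta(v)\,d\bar\nu$$
over continuous periodic $u,v$ satisfying $u(x)+v(y)\le\Gamma(x,y)/(A\lambda)-1$.

Since $\vartheta$ is increasing, we may restrict to pairs for which
$$\Phi=\Psi^*-A\lambda(u+1)\qquad\text{and}\qquad\Phi^*=\Psi-A\lambda v$$
are Legendre conjugates. Such pairs $u,v$ are uniformly Lipschitz, and $u(0)+v(0)$ is uniformly bounded. The objective tends to $-\infty$ as $|u(0)|\to\infty$. A maximizer therefore exists.

Let $T=\nabla\Phi$. Following [13], perturb $v$ by $\epsilon g$, with $g$ continuous, and recompute its conjugate $u$. The derivative of $u(x)$ in $\epsilon$ is $-g(Tx)$ almost everywhere. Since $\vartheta'(u)=e^{-u_+}$, optimality gives
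$$T_\#(e^{-u_+}\bar\mu)=e^{-v_+}\bar\nu .$$
Write these two measures as $\sigma\alpha$ and $\sigma\beta$, where $\sigma$ is their common mass. Then $\alpha,\beta$ are positive and Lipschitz, and $\Phi$ is their Brenier potential. In particular $\Phi,u,v$ are $C^2$.

**The bound (2).** Equality holds in the constraint at $y=Tx$. Hence
$$\frac{\sigma\operatorname{Gap}(\alpha,\beta)}{A\lambda}=\sigma+\int ue^{-u_+}d\bar\mu+\int ve^{-v_+}d\bar\nu .$$
Multiply an optimal coupling of $\tilde\mu,\tilde\nu$ by $\min(1,\bar\mu/\tilde\mu)(x)\min(1,\bar\nu/\tilde\nu)(y)$. The result has mass $\sigma'\ge1-\mathsf t$ and marginals $f\bar\mu$, $g\bar\nu$ with $0\le f,g\le1$. Since $\Gamma\ge0$,
$$\frac{\operatorname{Gap}(\tilde\mu,\tilde\nu)}{A\lambda}\ge\sigma'+\int uf\,d\bar\mu+\int vg\,d\bar\nu .$$
For $f\in[0,1]$ and real $u$, we have $uf\ge ue^{-u_+}-(1-f)$. Apply this to both integrals and compare the two displays. This proves (2).

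**The bound (3).** For a Lipschitz periodic vector field $Z$, integrating $\operatorname{div}(Z\circ T^{-1})$ against $\beta$ gives
$$\int\operatorname{tr}(G^{-1}DZ)\,d\alpha=\int Z\cdot\nabla W(T)\,d\alpha .$$
Take $Z=u_+\nabla u$. Convexity of $\Psi^*$ gives $D^2u\succeq-G/(A\lambda)$. Also $\nabla W=\nabla v_+-\nabla\log\bar\nu$. At $y=Tx$, monotonicity of $\nabla\Psi$ gives
$$(A\lambda)^2\,\nabla u(x)\cdot\nabla v(y)=(\nabla\Psi^*(x)-y)\cdot(\nabla\Psi(y)-x)\le0 .$$
We may therefore discard the term containing $\nabla v_+$. Young's inequality then gives
$$\int|G^{-1/2}\nabla u_+|^2d\alpha\le\frac{2d}{A\lambda}\int u_+\,d\alpha+\int u_+^2\,|G^{1/2}(\nabla\log\bar\nu)(T)|^2d\alpha .$$
Multiply by $\sigma$, and use $u_+e^{-u_+}\le1-e^{-u_+}$ and $u_+^2e^{-u_+}\le1$:
$$\sigma\int|G^{-1/2}\nabla u_+|^2d\alpha\le\frac{2d(1-\sigma)}{A\lambda}+S(\bar\mu,\bar\nu).$$
The symmetric bound holds for $v_+$. Finally $\nabla V=\nabla u_+-\nabla\log\bar\mu$. The terms involving $\nabla\log\bar\mu$ and $\nabla\log\bar\nu$ have total energy at most $\mathcal S/\sigma$, because $\sigma\alpha\le\bar\mu$ and $\sigma\beta\le\bar\nu$. The inequality $|a+b|^2\le2|a|^2+2|b|^2$ gives (3). ∎

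### Proof of Theorem 10

Write $g=\operatorname{Gap}(\mu,\nu)$, which is finite. By (5), Lemma 5 and (1),
$$g\le\lambda\int\kappa\,d\mu+\eta+M_c(\mu,\nu)-M_\lambda(\mu,\nu)\le\lambda\int\kappa\,d\mu-b_\lambda(\tilde\mu,\tilde\nu)+\eta+2\mathsf d.\tag{19}$$

Take $\sigma,\alpha,\beta$ from Lemma 9, with $A\ge1$ to be chosen. Then $\|\sigma\alpha-\tilde\mu\|_1\le1-\sigma+\mathsf t$ and $\|\alpha-\tilde\mu\|_1\le2(1-\sigma)+\mathsf t$, and likewise for $\beta$.

On $[0,\Lambda]$ we have $|a\log a-b\log b|\lesssim|a-b|+\lambda$. Also $\sigma\operatorname{Ent}\alpha\ge\operatorname{Ent}(\sigma\alpha)$. Therefore
$$\sigma b_\lambda(\alpha,\beta)\le b_\lambda(\tilde\mu,\tilde\nu)+\tilde O\big(\lambda(1-\sigma+\mathsf t+\lambda)\big).$$
Multiply Lemma 8 by $\sigma$ and insert it in (19). Bound $(1-\sigma)\lambda\int\kappa\,d\mu$ by (6), and $\sigma\mathcal A$ by (3). With $\theta=1/(CK)\le\frac12$, we get
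$$g\le\eta+(1-\theta)\,\sigma\operatorname{Gap}(\alpha,\beta)+Q\big[\lambda(1-\sigma)+\mathsf d+\lambda\mathsf t+\lambda^2(1+\mathcal S)\big],$$
where $1\le Q\lesssim1$ does not depend on $A$.

Choose $A=2Q$. Then $Q\le(1-\theta)A$, so (2) and Lemma 5 give
$$g\le\eta+(1-\theta)(g+2\mathsf d+3A\lambda\mathsf t)+Q\big[\mathsf d+\lambda\mathsf t+\lambda^2(1+\mathcal S)\big].$$
Subtract $(1-\theta)g$ and divide by $\theta$. ∎

### Proof of Theorem 11

Every $\Phi$ in the definition of $S$ satisfies $\int\Delta\Phi\,dx=d$ and $|\nabla\Phi-x|\le\sqrt d/2$.

**(A)** Take $\bar\mu=\tilde\mu$ and $\bar\nu=\tilde\nu$. Integration by parts gives $\int\Delta\Phi\,d\bar\mu\le d+\sqrt dL/2$. Thus $\mathsf t=0$ and $\mathcal S\lesssim(1+L)^3$. The bound $\Lambda=(1+L)^d$ follows by applying $\sup f\le\int f+\int|f'|$ in each coordinate in turn.

**(C)** Convolve both densities with the probability density proportional to $e^{-|z|/r}$. The logarithms of the results are $1/r$-Lipschitz. Hence $\mathsf t\le2L(dr)^s$ and $\mathcal S\le2dL/r^2$. Take $r=\lambda^{1/(s+2)}$.

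**(B)** Let $r=\sqrt\lambda$ and $\ell=\log(1/\lambda)$. Replace each indicator $1_{\{h>0\}}$ by $\exp(-\min(h_-/r,\ell))$, where $h_-=\max(-h,0)$, and normalize. Since $|\{|h|\le t\}|\le C_*t$, we have $\mathsf t\le C_*r$.

The gradient of $\log\bar\nu$ is a convex combination of the logarithmic gradients of its summands. Each is a bounded vector plus finitely many terms $r^{-1}1_{\{-r\ell<h<0\}}\nabla h$. To bound their contribution, let $Z=-\min(h_-,r\ell)\nabla h$ and $T=\nabla\Phi$. The identity $\int\operatorname{div}(Z\circ T)\,dx=0$ gives
$$\int_{\{-r\ell<h(T)<0\}}|(D^2\Phi)^{1/2}\nabla h(T)|^2dx\le r\ell\,d\,\|D^2h\|_\infty .$$
As $\bar\mu,\bar\nu$ are bounded, $\mathcal S\le C_*(1+\ell/r)$.

In each case Theorem 10 gives the claim. ∎

### Proof of Corollary 12

For the grid and $f\in\mathcal K$, write
$$\int f\,d(\tilde\mu-\mu)=\sum_Q\int_Q\big(f-f(x_Q)\big)\tilde\mu\,dx,$$
where $x_Q$ is the center of $Q$. Replacing $\tilde\mu$ by its cell averages costs $O(h\cdot h^s)$. By convexity, the number $e_Q=\operatorname{avg}_Qf-f(x_Q)+dh^2/24$ satisfies
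$$0\le e_Q\le\operatorname{avg}_{z\in\{\pm h\}^d}f(x_Q+z)-f(x_Q)+dh^2/2 .$$
The values of $f$ cancel on summing over $Q$, so $\sum_Qh^de_Q\le dh^2/2$. Since $\tilde\mu$ is bounded, this proves part 1.

Part 2 is the standard uniform deviation bound for Lipschitz convex functions on a cube. It follows from Bronshtein's metric entropy bound $O(t^{-d/2})$ at scale $t$ [11] and chaining, as in [6, Appendix C].

For part 3, $E_\lambda$ has a $1/\lambda$-Lipschitz gradient on $\mathbb R^n$ [2]. Its minimizer extends to a member of $-\mathcal K$, so it can be chosen with norm $O(\sqrt n)$. FISTA reaches $\eta=\varepsilon$ in $O(\sqrt{n/(\lambda\varepsilon)})$ iterations [3], each costing $O(n^2)$. Apply Theorem 11. ∎

### Proof of Corollary 13

For $r>0$, test $\Psi^*(x)$ at $y\pm re_i$ and use convexity. This gives
$$r\,|x_i-\partial_i\Psi(y)|\le\Gamma(x,y)+\big[\Psi(y+re_i)+\Psi(y-re_i)-2\Psi(y)\big].$$
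The bracket is nonnegative and has Lebesgue mean $r^2$. Integrating against the optimal coupling bounds the $i$-th component of the error by $\operatorname{Gap}(\mu,\nu)/r+\Lambda r$. Optimize over $r$ and sum over $i$. ∎

### Proof of Theorem 14

In the first example, $\psi=0$ satisfies $\psi^+=0$, so it minimizes $E_\lambda$. Since $E(0)=0$, the error equals $M_c(\mu,\nu)\ge\frac12W_1(\mu,\nu)^2$. Testing with $\cos2\pi x_1$ gives $W_1\ge(1-e^{-2\pi^2\lambda})/(8\pi)$.

For the other examples, let $f=1$ on $[0,\frac12)$ and $f=2$ on $[\frac12,1]$, and let $F(t)=\int_0^tf$. We claim that there is $c_1>0$ such that
$$\int_0^1\max_{t'\in[0,1]}\big[g(t)-g(t')+F(t)(t'-t)\big]\,dt\ge c_1\tag{20}$$
whenever $e^g$ is the everywhere finite Laplace transform of a nonzero positive measure on $\mathbb R$.

Otherwise, along some sequence $g_n$ the nonnegative integrand tends to zero almost everywhere. For $t<t'$ in that set of full measure,
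$$F(t)(t'-t)-o(1)\le g_n(t')-g_n(t)\le F(t')(t'-t)+o(1).$$
Sum over fine partitions and use convexity. After adding constants, $g_n$ converges locally uniformly on $(0,1)$ to a primitive of $F$. The entire extensions of $e^{g_n}$ are bounded at $z$ by $e^{g_n(\operatorname{Re}z)}$. By Montel's theorem the limit is analytic on $(0,1)$. This is impossible because $F$ has a corner at $\frac12$, which proves (20).

Now let $\mu$ be uniform. Suppose $\nu(y)=mf(t)$ on a slab $y_1=a+rt$, $0\le t\le1$, where $mr^2=\lambda$. On this slab, the first component of the optimal map from $\nu$ to $\mu$ is $x_0+mrF(t)$ for a constant $x_0$. For fixed $y_2,\dots,y_d$, apply (20) to
$$g(t)=\big(\Psi(a+rt,y_2,\dots,y_d)-x_0rt\big)/\lambda .$$
Its integrand is at most $\Gamma/\lambda$ along the optimal coupling. So the slab contributes at least $c_1\lambda mr$ to the dual error, for every $\psi$.

The second example contains one such slab, with $m=2/3$ and $r=\sqrt{3\lambda/2}$. The third contains $\lfloor1/(2r)\rfloor$ of them, with $m=r^s=\lambda^{s/(s+2)}$. The resulting lower bounds have orders $\lambda^{3/2}$ and $\lambda^{1+s/(s+2)}$. ∎
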